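# A Universal Solvability Threshold for Sign-Invariant Stochastic Absolute Value Equations and Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much noise an absolute value equation $Ax+B|x|=b$ of large order $n$ can carry before it ceases to have solutions. The nominal pair of matrices is arbitrary, subject to uniform boundedness and regularity. Its entries receive i.i.d. noise of order $n^{-1/2}$ with finite variance and bounded density, and the columns of $B$ receive independent random signs, as in the classical sign-invariant model. Solvability is governed by one number $\varrho$, an average over the vertex matrices of the nominal pair. If $\varrho<1$, then with high probability the equation is solvable for every right-hand side and uniquely solvable for the given one. For almost every $b$, a homotopy method finds that solution with an expected polynomial number of arithmetic operations. If $\varrho>1$ and the noise satisfies a nondegeneracy condition, which excludes noise in $A$ alone, then a solution exists only with exponentially small probability. For linear complementarity problems in this model, the result is a sharp threshold for the $Q$-property around any bounded, uniformly positive definite nominal matrix.

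**Keywords** Stochastic absolute value equations · Stochastic linear complementarity problem · Phase transition · $Q$-matrix · Homotopy method

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for a vector $x$ with

$$Ax+B|x|=b. \tag{1}$$

It contains the linear complementarity problem [7], and deciding its solvability is NP-hard [12]. Equation (1) has exactly one solution for every $b$ if and only if $A+BD$ is nonsingular for all diagonal $D$ with entries in $[-1,1]$ [19]. We then call the pair $\{A,B\}$ *regular*. The $2^n$ matrices $A+BD$ with $D_{jj}=\pm1$ are its *vertex matrices*. See [10] for a survey.

Uncertain data lead to the stochastic absolute value equation (SAVE)

$$A(\omega)x+B(\omega)|x|=b(\omega), \tag{2}$$

whose solution set we denote by $X^*(\omega)$. An important special case is the stochastic linear complementarity problem (SLCP)

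$$u\ge0,\quad v\ge0,\quad v=M(\omega)u+q(\omega),\quad u^Tv=0. \tag{3}$$

Chen and Fukushima [5] treated (3) by expected residual minimization (ERM), and Du et al. [8] did the same for (2) with $B=-I$. For the general SAVE, Tang and Zhou [17] studied

$$\min_x\ \Theta(x):=\mathbb E\big\|A(\omega)x+B(\omega)|x|-b(\omega)\big\|^2. \tag{4}$$

They justified (4) by bounding the expected distance from $x$ to $X^*(\omega)$ by a multiple of $\sqrt{\Theta(x)}$. Their bound concerns finitely many scenarios, imposes regularity conditions on each, and presupposes $X^*(\omega)\ne\emptyset$. This leaves a more basic question: at which noise levels does a scenario have a solution at all?

Two lines of earlier work are relevant. Adler and Megiddo [1] and Todd [18] analyzed pivoting methods in the *sign-invariant model*, in which the directions of the inequalities are random. In that model the expected number of solutions is one at every noise level, so it does not answer the question. The second line concerns $M=I+\sigma G/\sqrt n$, where $G$ has standardized i.i.d. entries. Clenet et al. [6] proved unique solvability for $\sigma<1/\sqrt2$ under a fourth moment condition, using positive definiteness. For $q=-(1,\dots,1)^T$, Bunin [4] predicted a transition at $\sigma=\sqrt2$. Ros et al. [15] found by the replica method that the mean and typical numbers of solutions differ beyond it.

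We answer the question in the sign-invariant model, around a general nominal pair. The noise is i.i.d., with finite variance and bounded densities (Assumption A). It need not be Gaussian or symmetric. The nominal pair is uniformly bounded and regular (Assumption B), and may be sparse, banded or nonsymmetric. With the noise index $\varrho_n$ of Definition 1, our results are the following.

(i) If $\limsup\varrho_n<1$, then with probability tending to one the equation is solvable for every right-hand side, and $X^*(\omega)$ is a single point.

(ii) If $\liminf\varrho_n>1$ and the noise is nondegenerate (Assumption C), then $X^*(\omega)$ is empty except with exponentially small probability.

(iii) In case (i), the ERM residual bounds the distance to $X^*(\omega)$ in probability, with a constant independent of $n$. In case (ii), no such bound holds.

(iv) For the SLCP with a bounded, uniformly positive definite nominal matrix $\bar M$ and entrywise noise variance $\sigma^2/n$, the $Q$-property has its threshold at
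$$\frac{\sigma^2}{n2^n}\sum_{J\subseteq\{1,\dots,n\}}\|(\bar M_J)^{-1}\|_F^2=1,$$
where $\bar M_J$ is a principal submatrix. For $\bar M=I$ this gives $\sigma=\sqrt2$.

(v) In case (i), for almost every $b$, a homotopy method that is given the nominal data finds the solution with probability tending to one. It visits $O(n^2)$ orthants in expectation.

Section 2 sets up the model. Sections 3 and 4 treat the two sides of the threshold. Section 5 concerns ERM, Sect. 6 the SLCP, and Sect. 7 the algorithm. Section 8 lists the cases that remain open.

## 2 The Sign-Invariant Model for SAVE

For $s,t\in\{\pm1\}^n$, let $D_s=\operatorname{diag}(s)$, let $s\circ t$ be the componentwise product, and let $O_t=\{x:D_tx\ge0\}$.

Fix $K\ge1$ and a pair $(\xi,\eta)$ of centered, possibly dependent, random variables with finite variances. For each $n$, let $\bar A,\bar B,b$ be deterministic, with spectral norms $\|\bar A\|,\|\bar B\|\le K$. Let the pairs $(\Xi_{ij},H_{ij})$ be independent copies of $(\xi,\eta)$, and let $d$ be an independent uniform point of $\{\pm1\}^n$. We study (2) with

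$$A(\omega)=\bar A+n^{-1/2}\Xi,\qquad B(\omega)=(\bar B+n^{-1/2}H)D_d,\qquad b(\omega)=b. \tag{5}$$

Put $\zeta^\pm=\xi\pm\eta$ and $v_\pm=\mathbb E(\zeta^\pm)^2$.

**Assumption A** One of the following holds.

(A1) Both $\zeta^+$ and $\zeta^-$ have bounded densities, and $b\ne0$.

(A2) $\bar A+\bar B=2I$, $\zeta^+=0$, $\zeta^-$ has a bounded density, and $b$ has no zero component.

**Assumption B** $\|(\bar A+\bar BD)^{-1}\|\le K$ for every diagonal $D$ with entries in $[-1,1]$.

Case (A2) is the SLCP. Assumption B restricts only the nominal pair. It holds, for instance, if $\sigma_{\min}(\bar A)-\sigma_{\max}(\bar B)\ge1/K$.

**Remark 1** The factor $D_d$ can be omitted if $\bar B=0$ and $(\xi,-\eta)$ has the same law as $(\xi,\eta)$. In general, a statement that holds with probability tending to one also does so conditionally on $d$, for all but a vanishing fraction of the patterns $d$. All our estimates are uniform in $b$, so $b$ may also be random and independent of the matrices.

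For $s\in\{\pm1\}^n$ define

$$\bar L_s=\bar A+\bar BD_s,\quad \Gamma_s=n^{-1/2}(\Xi+HD_s),\quad L_s=\bar L_s+\Gamma_s,\quad V_s=\operatorname{diag}(v_{s_j}).$$

The entries of $\Gamma_s$ are independent, with variance $v_{s_j}/n$ in column $j$. Let $J_s=\{j:v_{s_j}>0\}$. Unless it has been fixed, $s$ is uniform and independent of $(\Xi,H)$. The letters $c,C$ denote positive constants independent of $n$, $s$ and $b$.

**Definition 1** For $\lambda>0$, and also for $\lambda=0$ under Assumption B, let

$$\psi_s(\lambda)=\frac1n\operatorname{tr}\Big[V_s^{1/2}(\bar L_s^T\bar L_s+\lambda V_s)^{-1}V_s^{1/2}\Big],\qquad \Psi_n(\lambda)=\mathbb E\,\psi_s(\lambda).$$

The *noise index* $\varrho_n\ge0$ is given by

$$\varrho_n^2=\Psi_n(0)=\frac1{n2^n}\sum_s\big\|V_s^{1/2}(\bar A+\bar BD_s)^{-1}\big\|_F^2. \tag{6}$$

**Lemma 1** *Let Assumption A hold. Almost surely every $L_s$ is nonsingular and $x^s:=L_s^{-1}b$ has no zero component. For any nonnegative measurable function $\Phi(s,t)$ of $s$, $t$ and $(\Xi,H)$,*

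$$\mathbb E\sum_t\Phi(d\circ t,t)=\mathbb E\sum_t\Phi(s,t). \tag{7}$$

*In particular, $\mathbb E\,\#X^*(\omega)=1$.*

*Proof* The columns of $L_s$ indexed by $J_s$ have a joint density. The determinant and the numerators in Cramer's rule are nonzero polynomials in these columns. This is clear under (A1), and under (A2) it follows by evaluating at $L_s=2I$.

Identity (7) holds because $d\circ t$ is uniform for each $t$. On $O_t$, equation (2) reads $L_{d\circ t}x=b$. The last claim is therefore (7) with $\Phi(s,t)=\mathbf 1\{x^s\in O_t\}$. □

Identity (7) is the classical sign-averaging device of [1, 18].

**Lemma 2** *Let Assumption A hold. For fixed $\lambda>0$, and for $\lambda=0$ under Assumption B,*
$$\mathbb P\{|\psi_s(\lambda)-\Psi_n(\lambda)|>\varepsilon\}\le2e^{-c\varepsilon^2n}.$$
*Under Assumption B we also have $\psi_s(\lambda)\ge\psi_s(0)/(1+C\lambda)$.*

*Proof* The matrix in Definition 1 is positive semidefinite. Its norm is at most $1/\lambda$, and at most $C$ under Assumption B. Flipping one sign changes it by a matrix of rank at most four, so $\psi_s(\lambda)$ changes by $O(1/n)$. McDiarmid's inequality [13] gives the first claim.

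For the second, $\psi_s(\lambda)=n^{-1}\sum_jt_j^2/(1+\lambda t_j^2)$, where the $t_j\le C$ are the singular values of $V_s^{1/2}\bar L_s^{-1}$. □

**Lemma 3** *Let $\bar L$ be a complex $m\times m$ matrix. Let $\Gamma$ have independent centered real entries, with variance $v_j/n$ in column $j$. Put $V=\operatorname{diag}(v_j)$ and $v_I=\prod_{j\in I}v_j$, and write $\det(\bar L+z\Gamma)=\sum_ka_kz^k$. Then the $a_k$ are orthogonal in $L^2$, and*

$$\mathbb E|a_k|^2=\frac{k!}{n^k}\sum_{|I|=k}v_I\det(\bar L^*\bar L)_{I^c}, \tag{8}$$

$$\mathbb E|\det(\bar L+\Gamma)|^2=n\int_0^\infty e^{-n\lambda}\det(\bar L^*\bar L+\lambda V)\,d\lambda. \tag{9}$$

*If $\bar L$ is nonsingular and $\beta_j$ is the squared norm of row $j$ of $\bar L^{-1}$, then*

$$\det(\bar L^*\bar L)_{I^c}\le|\det\bar L|^2\prod_{j\in I}\beta_j,\qquad \frac{\mathbb E|a_k|^2}{|\det\bar L|^2}\le\Big(\frac1n\|V^{1/2}\bar L^{-1}\|_F^2\Big)^k. \tag{10}$$

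*Proof* The determinant is multilinear in the entries of $\Gamma$, and distinct monomials are orthogonal. Given $k$ rows and a set $I$ of $k$ columns, there are $k!$ monomials, each having the complementary minor of $\bar L$ as its coefficient up to sign. Summing over the rows by the Cauchy–Binet formula gives the term $I$ of (8).

Expanding $\det(\bar L^*\bar L+\lambda V)$ in powers of $\lambda$ gives (9). The first inequality in (10) follows from Jacobi's complementary minor identity and Hadamard's inequality. It implies the second. □

## 3 Solvability of SAVE Below the Threshold

In this section Assumptions A and B hold. Let $p=\lceil K^2\rceil$ and consider, for $0\le\tau\le1$,

$$F_\tau(x)=\bar Ax+\tau\bar BD_d|x|+\tau^pn^{-1/2}(\Xi x+HD_d|x|). \tag{11}$$

On $O_t$ this map equals $L_{d\circ t}(\tau)x$, where

$$\bar L_s(\tau)=\bar A+\tau\bar BD_s,\qquad L_s(\tau)=\bar L_s(\tau)+\tau^p\Gamma_s.$$

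Let $N_s\le pn$ be the number of $\tau\in[0,1]$ at which $L_s(\tau)$ is singular.

**Lemma 4** *Almost surely, for all $s$ and $\tau\in[0,1]$, no nonzero vector of $\ker L_s(\tau)$ has a zero component. In particular, these kernels have dimension at most one.*

*Proof* Suppose that $L_s(\tau)y=0$ and $\|y\|=1$. Assumption B forces $\tau>0$ and $y_{J_s}\ne0$. The equation therefore confines the random columns of $\Gamma_s$ to an affine subspace of codimension $n$. The pairs $(\tau,y)$ for which $y$ has a zero component form a semialgebraic set of dimension at most $n-1$. The union of the corresponding subspaces is a null set. □

The next proof adapts the characteristic polynomial method of Bordenave et al. [3]. It also uses the following invariance principle [14, Theorem 2.1]. Let $Q$ be a multilinear polynomial of degree $k$ and variance one in independent standardized variables with third absolute moments at most $\beta$. Suppose that the monomials containing any given variable contribute at most $\varepsilon$ to the variance. Then replacing the variables by standard Gaussians changes the distribution function of $Q$ by $O(k\beta^{1/3}\varepsilon^{1/(8k)})$.

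**Lemma 5** *If $\limsup\varrho_n<1$, then $\mathbb EN_s\to0$, and $|\det\bar L_s/\det L_s|$ is bounded in probability.*

*Proof* Choose $\limsup\varrho_n<r_0<r<1$. By Lemma 2, all but an exponentially small fraction of the $s$ satisfy $\psi_s(0)\le r_0^2$. Since $N_s\le pn$, it suffices to treat an arbitrary deterministic sequence of such $s$. We may also pass to subsequences.

*Step 1: a limiting analytic function.* Put $T(\tau)=\tau^pV_s^{1/2}\bar L_s(\tau)^{-1}$. The logarithmic derivative of $\|V_s^{1/2}\bar L_s(\tau)^{-1}\|_F$ has modulus at most $K^2\le p$. Thus $\|T(\tau)\|_F$ is nondecreasing on $[0,1]$, and at most $r_0\sqrt n$ there.

By Assumption B, there is a bounded convex complex neighborhood $\mathcal N$ of $[0,1]$, independent of $n$, on which $\|\bar L_s(\tau)^{-1}\|\le2K$ and $\|T(\tau)\|_F\le r\sqrt n$. Define

$$f_n(\tau,z)=\frac{\det(\bar L_s(\tau)+z\tau^p\Gamma_s)}{\det\bar L_s(\tau)},\qquad \tau\in\mathcal N,\quad |z|<1/r.$$

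Lemma 3 gives $\mathbb E|f_n(\tau,z)|^2\le(1-r^2|z|^2)^{-1}$. By the mean value inequality, $\mathbb E\sup|f_n|^2$ is bounded on each compact set. Montel's theorem now gives tightness. Along a subsequence, $f_n$ converges in law, locally uniformly, to a random analytic function $f$ with $f(\tau,0)=1$.

*Step 2: reduction to Gaussian noise.* Fix $\tau\in[0,1]$. Let $Q$ be a fixed real linear combination of the coefficients of $z,\dots,z^k$ in $f_n(\tau,z)$. It is multilinear in the standardized entries of $\Gamma_s$ and has bounded variance. By (8) and (10), the monomials involving any one column contribute $O(1/n)$ to that variance.

Replace each entry by a standardized truncation whose correlation with it is at least $1-\varepsilon$. By orthogonality, the resulting change in $Q$ has second moment at most $2k\varepsilon\operatorname{Var}Q$. Apply the invariance principle to the truncated variables and then let $\varepsilon\to0$. This shows that $Q$ has the same limit law as with Gaussian entries; the case $\operatorname{Var}Q\to0$ is immediate. By the Cramér–Wold theorem, the law of $f(\tau,\cdot)$ may be computed with Gaussian entries.

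*Step 3: the limit has no zeros.* For Gaussian entries, rotational invariance shows that $f_n(\tau,\cdot)$ has the law of $\det(I+zY)$. Here $Y_{ij}=G_{ij}t_j/\sqrt n$, the $G_{ij}$ are independent standard Gaussians, and the $t_j$ are the singular values of $T(\tau)$. They satisfy $t_j\le C$ and $\sum t_j^2\le r^2n$. We claim that, for fixed $k$,

$$\mathbb E(\operatorname{tr}Y^k)^2\le(k+1)r^{2k}+O(1/n). \tag{12}$$

The left side is a sum over pairs of closed walks of length $k$ in which every directed edge occurs an even number of times. Such a pair has at most $k$ distinct edges, and hence at most $k$ vertices. Pairs with fewer than $k$ vertices contribute $O(1/n)$.

If there are $k$ vertices, each has exactly one outgoing edge, and that edge is used twice. Either both walks traverse the same $k$-cycle, or each goes twice around its own cycle of length $k/2$. These cases contribute at most $kr^{2k}$ and $r^{2k}$, which proves (12).

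Near $z=0$ write $f(\tau,z)=\exp(-\sum_k\pi_k(-z)^k/k)$. By Newton's identities, $\pi_k$ is the limit in law of $\operatorname{tr}Y^k$, so $\mathbb E\pi_k^2\le(k+1)r^{2k}$. The series therefore converges almost surely on $|z|<1/r$, and $f(\tau,\cdot)$ has no zero there. This holds simultaneously for all rational $\tau\in[0,1]$. Hurwitz's theorem and $f(\tau,0)=1$ extend it to all $\tau\in[0,1]$.

*Step 4: conclusion.* We have $\min_{0\le\tau\le1}|f(\tau,1)|>0$ almost surely. Hence $\mathbb P\{N_s\ge1\}\to0$, and $1/|f_n(1,1)|$ is bounded in probability.

Take a convex neighborhood $\mathcal N'$ of $[0,1]$ with closure in $\mathcal N$, and map it conformally onto the unit disc, fixing $0$. Since $f_n(0,1)=1$, Jensen's formula gives $N_s\le C\log\sup_{\mathcal N'}|f_n(\cdot,1)|$. Thus $\mathbb EN_s^2\le C$, and $\mathbb EN_s\to0$. □

As in [17], $\{A,B\}$ is an *$R_0$ pair* if $Ax+B|x|=0$ forces $x=0$.

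**Theorem 1** *Let Assumptions A and B hold, and let $\limsup\varrho_n<1$. With probability tending to one:*

*(a) $\{A(\omega),B(\omega)\}$ is an $R_0$ pair;*

*(b) $A(\omega)x+B(\omega)|x|=y$ is solvable for every $y\in\mathbb R^n$;*

*(c) $X^*(\omega)$ consists of exactly one point.*

*Proof* By Lemma 4, the nonzero vectors of each nontrivial kernel of $L_s(\tau)$ meet exactly two orthants. Hence (7) and Lemma 5 give

$$\mathbb P\{F_\tau(x)=0\text{ for some }x\ne0,\ \tau\in[0,1]\}\le2\,\mathbb EN_s\to0. \tag{13}$$

Outside this event (a) holds. By compactness and homogeneity, the solutions of $F_\tau(x)=y$ are then bounded uniformly in $\tau$, for each $y$. The map $F_0=\bar A$ has nonzero degree. The Leray–Schauder continuation theorem [11] therefore provides a compact connected set of solutions $(x,\tau)$ meeting both $\tau=0$ and $\tau=1$. This proves (b).

Finally, $\mathbb E\,\#X^*=1$ implies $\mathbb P\{\#X^*\ge2\}\le\mathbb P\{X^*=\emptyset\}$, which gives (c). □

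## 4 Unsolvability of SAVE Above the Threshold

A nonsingular linear system is solvable at every noise level, so a converse needs some nonlinearity.

**Assumption C** $\zeta^+$ is not almost surely a positive constant multiple of $\zeta^-$.

This is automatic under (A2). It also holds if $\eta$ is nonzero and uncorrelated with $\xi$. It fails if $\eta=0$.

Until Theorem 3 we do not use Assumption B. We suppose that Assumptions A and C hold, and that

$$\liminf_n\Psi_n(\lambda_0)>1\quad\text{for some }\lambda_0>0. \tag{14}$$

The expected number of solutions is still one. We show that it comes from exponentially rare scenarios, in which certain row sums of the noise are unusually small.

Let $\chi$ be the positive multiple of $\zeta^+/\sqrt{v_+}-\zeta^-/\sqrt{v_-}$ that has variance one, with the first term omitted under (A2). Assumption C gives

$$\pm\mathbb E[\zeta^\pm\chi]>0\quad\text{whenever }v_\pm>0. \tag{15}$$

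Let $\chi_{ij}$ be the corresponding combination of $\Xi_{ij}$ and $H_{ij}$. We measure row sums with the bounded weight

$$g(t)=1+\theta\,\frac{1-\cos ht}{h^2},\qquad\text{for which}\qquad 1\le g(t)\le1+\frac{\theta t^2}2\le e^{\theta t^2/2}.$$

The number $\theta\in(0,1/2]$ will be fixed in Lemma 9. For a standard Gaussian $G$, as $h\to0$,
$$\mathbb E\log g(G)\to\mathbb E\log(1+\theta G^2/2)\ge\theta/2-3\theta^2/8.$$
We choose $h=h(\theta)>0$ so that

$$\mathbb E\log g(G)\ge\theta/2-\theta^2/2. \tag{16}$$

Let $\varphi_\kappa$ denote the centered Gaussian density of variance $\kappa$. The next lemma says that weighting by $g$ inflates the variance of any sum correlated with the row sum.

**Lemma 6** *Fix $\theta,h$ and $\varepsilon>0$. There is $\alpha_0>0$ such that the following holds for each $k$ and all large $n$. Let $(\zeta_j,\chi_j)$, $j\le n$, be independent, each distributed as one of $(\zeta^+,\pm\chi)$ and $(\zeta^-,\pm\chi)$. For $|S|\le k$ put*
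$$W'=\sum_{j\notin S}a_j\zeta_j,\qquad W''=\sum_{j\in S}a_j\zeta_j,\qquad Z=n^{-1/2}\sum_j\chi_j.$$
*Suppose that $\operatorname{Var}W'=1$ and $|a_j|\le\alpha_0$ for $j\notin S$, and let $\gamma=\mathbb E[W'Z]$. Then the measure $\mathbb E[g(Z);\,W'+W''\in\cdot\,]$ has a continuous density bounded by*

$$(1-\theta)^{-1/2}\,\mathbb E\varphi_\kappa(t-W'')+\varepsilon,\qquad \kappa=1+\frac{\theta\gamma^2}{1-\theta}.$$

*Proof* The function $g(Z)$ is a fixed linear combination of $e^{i\nu Z}$ with $\nu\in\{0,\pm h\}$. For such $\nu$ let
$$\phi_j(t)=\mathbb Ee^{it\zeta_j+i\nu\chi_j/\sqrt n},\qquad \phi(u)=\prod_{j\notin S}\phi_j(a_ju).$$
We claim that

$$\int\big|\phi(u)-e^{-(u^2+2\gamma u\nu+\nu^2)/2}\big|\,du \tag{17}$$

is uniformly small when $\alpha_0$ is small and $n$ is large. On bounded intervals this follows from the second-order expansions of the finitely many characteristic functions involved.

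For the tails, use $1-|\mathbb Ee^{iX}|^2=\frac12\mathbb E|e^{i(X-X')}-1|^2$, where $X'$ is an independent copy of $X$. If $\zeta_j$ is not identically zero, this gives
$$1-|\phi_j(t)|^2\ge\tfrac12\big(1-|\mathbb Ee^{it\zeta_j}|^2\big)-\nu^2/n.$$
Hence $\tilde\phi_j:=e^{-\nu^2/(2n)}|\phi_j|$ satisfies $\tilde\phi_j(t)\le e^{-c\min(t^2,1)}$. Also $\int\tilde\phi_j^2\le C$, by Plancherel's theorem and the bounded density of $\zeta_j$.

Apply Hölder's inequality with the positive weights among $w_j=a_j^2\operatorname{Var}\zeta_j$, $j\notin S$, which sum to one. Splitting each integral at $|a_ju|=1$, we obtain

$$\begin{aligned}
\int_{|u|>u_0}|\phi|
&\le e^{\nu^2/2}\prod_j\Big(\int_{|u|>u_0}\tilde\phi_j(a_ju)^{1/w_j}du\Big)^{w_j}\\
&\le e^{\nu^2/2}\Big(\int_{|u|>u_0}e^{-cu^2}du+C\sup_{0<a\le\alpha_0}a^{-1}e^{-c/a^2}\Big).
\end{aligned}$$

This proves the claim about (17).

The remaining factor $\prod_{j\in S}\phi_j(a_ju)$ differs from $\mathbb Ee^{iuW''}$ by at most $|\nu|\sqrt{k/n}$. By Fourier inversion, the required density is uniformly within $\varepsilon$ of $\mathbb E\mu^*(t-W'')$. Here $\mu^*$ is the density of $\mathbb E[g(Z^*);W^*\in\cdot\,]$ for standard jointly Gaussian $W^*,Z^*$ with correlation $\gamma$.

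Weighting this Gaussian law by $e^{\theta Z^{*2}/2}$ produces total mass $(1-\theta)^{-1/2}$ and gives $W^*$ the variance $1-\gamma^2+\gamma^2/(1-\theta)=\kappa$. Therefore $\mu^*\le(1-\theta)^{-1/2}\varphi_\kappa$. □

For Lemmas 7–9, fix $s$ with $\psi_s(\lambda_0)\ge1$ and relabel so that $J_s=\{1,\dots,m\}$. Since $\psi_s(\lambda)\le m/(n\lambda)$, we have $m\ge\lambda_0n$, and there is $\lambda\in[\lambda_0,1]$ with $\psi_s(\lambda)=1$.

Let $\bar L,\Gamma,L,V$ be the leading $m\times m$ blocks of $\bar L_s,\Gamma_s,L_s,V_s$. Let $x$ and $b'$ consist of the first $m$ components of $x^s$ and $b$. Under (A1), $m=n$. Under (A2), the remaining columns of $L_s$ are the vectors $2e_j$. In both cases $Lx=b'\ne0$, and a Schur complement shows that $\psi_s$ is unchanged when computed from $\bar L$ and $V$. Put

$$\Delta^2=e^{-n\lambda}\det(\bar L^T\bar L+\lambda V),\qquad\text{so that }\Delta\le C^n.$$

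The logarithm of the integrand in (9) is concave, with derivative $n(\psi_s-1)$. The integrand is therefore at most $\Delta^2$. At a point $\lambda'\ge C$ it is at most $\Delta^2(e^{1-\lambda'}\lambda'/\lambda_0)^n\le\Delta^2e^{-\lambda'}$. Hence

$$\mathbb E(\det L)^2\le Cn\Delta^2. \tag{18}$$

For $z\in\mathbb R^m$ without zero components and $i\le n$, define

$$Z_i(z)=n^{-1/2}\Big(\sum_{j\le m}s_j\operatorname{sgn}(z_j)\chi_{ij}+\sum_{j>m}\chi_{ij}\Big).$$

Let $\mu_z$ be the density of $\mathbb E[g(Z_1(z));(\Gamma z)_1\in\cdot\,]$. It is continuous for $m\ge2$, because each term of its Fourier transform contains two square integrable factors.

If independent variables have densities bounded by $C_0$, then any linear combination of them with a unit coefficient vector has density at most $\sqrt2C_0$ [16]. Thus

$$\mu_z\le C(\sup g)\sqrt n/\|z\|. \tag{19}$$

The following inequality is of Kac–Rice type; compare [9, 15].

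**Lemma 7** *If $U\subset\mathbb R^m$ is open, bounded and bounded away from $0$, then*

$$\mathbb E\Big[\frac{\mathbf 1\{x\in U\}}{|\det L|}\prod_{i\le m}g(Z_i(x))\Big]\le\mathcal I(U):=\int_U\prod_{i\le m}\mu_z\big((b'-\bar Lz)_i\big)\,dz.$$

*The same holds with $g\equiv1$.*

*Proof* Consider
$$(2r)^{-m}\int_U\mathbf 1\{\|Lz-b'\|_\infty\le r\}\prod_{i\le m}g(Z_i(z))\,dz.$$
By Lemma 1, its lower limit as $r\to0$ is almost surely at least the random variable on the left. Its expectation tends to $\mathcal I(U)$, by independence of the rows, (19) and dominated convergence. Apply Fatou's lemma. □

**Lemma 8** *There is $\delta>0$, independent of $\theta$, such that the set*
$$U=\big\{z:\ e^{-n}<\|z\|/\|b'\|<e^n,\ \ \|z\|_1>\delta\sqrt n\,\|z\|\big\}$$
*satisfies $\mathbb P\{x\notin U\}\le e^{-n/2}$ for large $n$.*

*Proof* Markov's inequality gives $\mathbb P\{\|L\|\ge e^n\}\le Cne^{-2n}$. The norm of a row of $L^{-1}$ is the reciprocal of the distance from one column of $L$ to the span of the others. Conditionally on those others, the signed distance has density at most $C\sqrt n$. Hence $\mathbb P\{\|L^{-1}\|\ge e^n\}\le Cn^2e^{-n}$. This settles the bounds on $\|x\|$.

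Now apply Lemma 7 with $g\equiv1$ to the part of the annulus where $\|z\|_1<2\delta\sqrt n\|z\|$. Split it into $O(n)$ shells $r\le\|z\|\le2r$. Each piece has volume at most $(8\delta\sqrt n\,r)^m/m!$, so by (19) it contributes at most $(C\delta)^m$.

The probability that $x$ lies in this region and $|\det L|\le e^n\Delta$ is therefore at most $Cne^n\Delta(C\delta)^m$. This is below $e^{-n}$ if $\delta$ is small. Finally, (18) gives $\mathbb P\{|\det L|>e^n\Delta\}\le Cne^{-2n}$. □

**Lemma 9** *One can fix $\theta$, independently of $n$, $s$ and $b$, so that for large $n$ the set $U$ of Lemma 8 satisfies*
$$\mathcal I(U)\le\Delta^{-1}\exp(m\theta/2-4\theta^2n).$$

*Proof* In this proof $c,C,c_1,\gamma_0$ do not depend on $\theta$ or on the small parameters $\varepsilon$ and $\alpha$.

*Step 1: separating the large components.* For $z\in U$ let $S=\{j:|z_j|>\alpha\|z\|\}$, so that $|S|\le\alpha^{-2}$. Let $z'$ be $z$ with these components set to zero. Since $\|z-z'\|_1\le\|z\|/\alpha$, for large $n$ we have

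$$\|z'\|_1\ge\delta\sqrt n\|z\|/2,\qquad \|z'\|\ge\delta\|z\|/2. \tag{20}$$

Put $\sigma(z)^2=z'^TVz'/n$. The standardized sum $(\Gamma z')_1/\sigma(z)$ has coefficients of size at most $C\alpha$. By (15) and (20), its correlation with $Z_1(z)$ is

$$\gamma(z)=\frac1{n\sigma(z)}\sum_{j\le m}|z'_j|\,s_j\mathbb E[\zeta^{s_j}\chi]\ \ge\ \gamma_0>0.$$

Choose $\alpha=\alpha(\theta,\varepsilon)$ so that Lemma 6 applies.

*Step 2: freezing the parameters.* Partition $U$ according to the set $S$, the value of $\sigma(z)$ up to a factor $1+1/n$, and the value of $\gamma(z)$ up to $1/n$. There are $n^{O(1)}$ cells. The integral over a cell is unchanged when $z$ and $b'$ are rescaled together. We may thus assume $1\le\sigma(z)\le1+1/n$, which gives $z'^TVz'\le n+3$.

On such a cell, for large $n$, Lemma 6 yields

$$\mu_z(t)\le(1-\theta)^{-1/2}\big(\mathbb E\varphi_\kappa(t-W'')+2\varepsilon\big).$$

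Here $\kappa\in[1+\theta\gamma_0^2,2]$ is constant on the cell, and $W''=(\Gamma(z-z'))_1$ depends on $z$ only through $z_S$.

By (20), $z_S$ ranges over a set of volume $n^{O(1)}$. Fix $z_S$, and write the product of the expectations as one expectation over independent copies of $W''$. It remains to bound, uniformly in $y\in\mathbb R^m$,

$$I(y)=e^{\lambda(n+3)/2}\int_{\mathbb R^{m-|S|}}\prod_{i\le m}\Big(\varphi_\kappa\big((y-\bar Lz')_i\big)+2\varepsilon\Big)e^{-\lambda z'^TVz'/2}\,dz'.$$

*Step 3: the Gaussian integral.* Expand the product, and let $R$ be the set of factors in which $2\varepsilon$ is chosen. The remaining Gaussian integral is largest at $y=0$, where it equals
$$(2\pi\kappa)^{(|R|-|S|)/2}(\det P_{R,S})^{-1/2}.$$
Here $P_{R,S}$ is the principal submatrix on $S^c$ of $\kappa\lambda V+\sum_{i\notin R}l_il_i^T$, and $l_i^T$ is row $i$ of $\bar L$.

All these matrices have eigenvalues in $[c,C]$. Deleting one index or one rank-one term therefore changes the determinant by a bounded factor. Moreover $\lambda V\succeq c(\bar L^T\bar L+\lambda V)$. It follows that

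$$\begin{aligned}
\det P_{R,S}&\ge C^{-|R|-|S|}\det(\bar L^T\bar L+\kappa\lambda V)\\
&\ge C^{-|R|-|S|}(1+c\theta\gamma_0^2)^m\det(\bar L^T\bar L+\lambda V).
\end{aligned}$$

Summing over $R$ and using $m\ge\lambda_0n$ gives $I(y)\le C^{1+|S|}\Delta^{-1}e^{C\varepsilon n-c_1\theta n}$. Since $(1-\theta)^{-m/2}\le e^{m\theta/2+\theta^2n}$, we conclude that

$$\mathcal I(U)\le n^{O(1)}\Delta^{-1}\exp\big(m\theta/2+\theta^2n+C\varepsilon n-c_1\theta n\big).$$

Take $\theta=\min(c_1/7,1/2)$, then $\varepsilon=\theta^2/C$, and then $\alpha$. □

**Theorem 2** *Let Assumptions A and C and condition (14) hold. Then there is $c>0$ such that, for all large $n$,*
$$2^{-n}\le\mathbb P\{X^*(\omega)\ne\emptyset\}\le e^{-cn}.$$

*Proof* The lower bound follows from $\mathbb E\,\#X^*=1$ and $\#X^*\le2^n$.

For a sign vector $t$, let $\mathcal T(t)$ be the event

$$\Pi(t):=\prod_{i\le n}g\Big(n^{-1/2}\sum_jt_j\chi_{ij}\Big)\ge e^{(\theta/2-\theta^2)n}.$$

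For deterministic $t$, the row sums are independent and asymptotically standard Gaussian, uniformly in $t$. The function $\log g$ is bounded and continuous. Thus (16) and Hoeffding's inequality show that $\mathcal T(d)$ fails with probability at most $e^{-cn}$. By (7),

$$\mathbb P\big(\{X^*\ne\emptyset\}\cap\mathcal T(d)\big)\le\mathbb P\big(\mathcal T(s\circ\operatorname{sgn}x^s)\big). \tag{21}$$

By Lemma 2 and (14), we may discard the $s$ with $\psi_s(\lambda_0)<1$. Fix one of the others and let
$$\mathcal E=\{x\in U,\ |\det L|\le e^{\theta^2n}\Delta\}.$$
Lemma 8 and (18) give $\mathbb P(\mathcal E^c)\le e^{-cn}$. We claim that

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\Pi(s\circ\operatorname{sgn}x^s)\big]\le e^{o(n)}(1+\theta/2)^{n-m}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{i\le m}g(Z_i(x))\Big]. \tag{22}$$

Only case (A2) needs an argument. There the variables $\chi_{ij}$ with $j>m$ are independent of $L_s$, and we integrate them first. The characteristic function of $n^{-1/2}\sum_{j>m}t_j\chi_{ij}$ at $h$ is $e^{-h^2(n-m)/(2n)}+o(1)$, uniformly in the signs. As $g\ge1$, replacing these signs by $+1$ costs a factor $1+o(1)$ in each row. After this replacement, the rows $i>m$ are independent of $x$ and $\mathcal E$, and each contributes at most $1+\theta/2$. This proves (22).

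By Lemmas 7 and 9, the right side of (22) is at most
$$e^{o(n)}e^{(n-m)\theta/2}\,e^{\theta^2n}\Delta\,\mathcal I(U)\le e^{n\theta/2-3\theta^2n+o(n)}.$$
Markov's inequality bounds the probability of $\mathcal E\cap\mathcal T(s\circ\operatorname{sgn}x^s)$ by $e^{-2\theta^2n+o(n)}$. Together with (21), this proves the upper bound. □

We can now state the threshold.

**Theorem 3** *Let Assumptions A, B and C hold.*

*(a) If $\limsup\varrho_n<1$, then SAVE (2) with data (5) has exactly one solution with probability tending to one.*

*(b) If $\liminf\varrho_n>1$, then for large $n$ it has no solution with probability at least $1-e^{-cn}$.*

*Proof* Part (a) is contained in Theorem 1. In (b), Lemma 2 gives $\Psi_n(\lambda)\ge\varrho_n^2/(1+C\lambda)$. Hence (14) holds for small $\lambda_0$, and Theorem 2 applies. □

## 5 Robustness of the ERM Formulation

Averaging over the noise and the signs in (5) gives

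$$\Theta(x)=\|\bar Ax-b\|^2+\sum_j\big(\|\bar Be_j\|^2+\mathbb E\xi^2+\mathbb E\eta^2\big)x_j^2\ \ge\ c(\|x\|+\|b\|)^2. \tag{23}$$

So the ERM problem has a unique minimizer at every noise level. Whether its residual bounds the distance to $X^*(\omega)$ depends on $\varrho_n$.

**Theorem 4** *Let Assumptions A and B hold. If $\limsup\varrho_n<1$, then for each $\varepsilon>0$ there is $\Lambda$, independent of $n$ and $b$, such that for large $n$*
$$\mathbb P\big\{\operatorname{dist}(x,X^*(\omega))\le\Lambda\sqrt{\Theta(x)}\ \text{ for all }x\in\mathbb R^n\big\}\ge1-\varepsilon.$$
*If instead $\liminf\varrho_n>1$ and Assumption C holds, then for large $n$ this probability is at most $e^{-cn}$ for every finite $\Lambda$.*

*Proof* The second statement follows from Theorem 3(b). For the first, by Theorem 1, (7) and (23), it suffices to show that $\|x^s\|/\|b\|$ is bounded in probability. By Lemma 2 we may fix $s$ with $\psi_s(0)\le r^2<1$.

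Let $\bar x=\bar L_s^{-1}b$ and $f=\det L_s/\det\bar L_s$. By Cramer's rule, $x^s_j\det L_s$ is the determinant of $L_s$ with column $j$ replaced by $b$. Apply (8) to that matrix. In the term indexed by $I\not\ni j$, expand $b=\sum_a\bar x_a\bar L_se_a$ in the exterior product of the remaining columns. Only the indices $a\in I\cup\{j\}$ contribute. The Cauchy–Schwarz inequality and (10) give

$$\mathbb E(fx_j^s)^2\le\sum_{I\not\ni j}\frac{(|I|+1)!}{n^{|I|}}\,v_I\sum_{a\in I\cup\{j\}}\bar x_a^2\prod_{i\in(I\cup\{j\})\setminus\{a\}}\beta_i.$$

Here $\beta_i\le K^2$ and $\sum_iv_{s_i}\beta_i\le r^2n$. Summing over $j$, and separating $a=j$ from $a\in I$, we get

$$\mathbb E\big[f^2\|x^s\|^2\big]\le\|\bar x\|^2\sum_{k\ge0}(k+1)\big(r^{2k}+Ckr^{2k-2}\big)\le C\|b\|^2.$$

By Lemma 5, $1/|f|$ is bounded in probability, and the claim follows. □

## 6 A Special Class of SAVE: Complementarity Problems

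Let $G$ have i.i.d. entries with mean zero, variance one and a bounded density. Fix $\sigma>0$, let $\|\bar M\|$ be bounded uniformly in $n$, and let $q$ have no zero component. Consider SLCP (3) with

$$M(\omega)=D_d\big(\bar M+\sigma G/\sqrt n\big)D_d,\qquad q(\omega)=D_dq. \tag{24}$$

Equivalently, the sign constraint on each complementary pair is reversed with probability $1/2$. A *$Q$-matrix* is a matrix whose complementarity problem is solvable for every right-hand side [7].

**Theorem 5** *Suppose that $u^T\bar Mu\ge\mu\|u\|^2$ for all $u$, with $\mu>0$ independent of $n$. Put*
$$\varrho_n^2=\frac{\sigma^2}{n2^n}\sum_{J}\|(\bar M_J)^{-1}\|_F^2.$$

*(a) If $\limsup\varrho_n<1$, then with probability tending to one $M(\omega)$ is a $Q$-matrix and (3) has exactly one solution.*

*(b) If $\liminf\varrho_n>1$, then for large $n$, with probability at least $1-e^{-cn}$, problem (3) has no solution and $M(\omega)$ is not a $Q$-matrix.*

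*The conclusion of (b) also holds for $\bar M=0$ and every $\sigma>0$.*

*Proof* In (5) take $\bar A=I+\bar M$, $\bar B=I-\bar M$, $\Xi=-H=\sigma G$ and $b=2q$. Then (A2) and Assumption C hold. With $x=D_dy$, equation (2) becomes
$$(I+M(\omega))y+(I-M(\omega))|y|=2q(\omega).$$
This is (3) with $u=(|y|-y)/2$ and $v=(|y|+y)/2$, as in [17].

To check Assumption B, let $w=(\bar A+\bar BD)y$, $u=(I-D)y$ and $v=(I+D)y$. Then $w=v+\bar Mu$ and $u^Tv\ge0$. Thus $\mu\|u\|\le\|w\|$, and $\|y\|=\|u+v\|/2\le C\|w\|$.

The nonzero block of $V_s^{1/2}\bar L_s^{-1}$ is $\sigma(\bar M_{J_s})^{-1}$, so (6) takes the stated form. Theorems 1 and 3 now give (a) and (b). If $\bar M=0$, then $\Psi_n(\lambda)=1/(2\lambda)$, and Theorem 2 applies. □

**Example 1** Suppose that the entries of $G$ are symmetrically distributed. Let $q$ be independent of $G$, with independent, symmetric, almost surely nonzero components. For diagonal $\bar M$, the signs in (24) then do not change the law.

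Hence the probability that $I+\sigma G/\sqrt n$ is a $Q$-matrix tends to one for $\sigma<\sqrt2$ and to zero for $\sigma>\sqrt2$. The purely random problem with data $(G,q)$ is solvable with probability $e^{-\Theta(n)}$, although it has one solution on average.

**Example 2** Let $\bar M=\operatorname{tridiag}(-1,4,-1)$. A uniform subset $J$ splits into maximal runs of consecutive indices, and runs of length $k$ have asymptotic density $2^{-k-2}$. Therefore

$$\varrho_n^2\to\sigma^2\sum_{k\ge1}2^{-k-2}\sum_{j=1}^k\Big(4-2\cos\frac{j\pi}{k+1}\Big)^{-2}.$$

The critical noise level in (24) is $\sigma\approx5.09$, for every admissible law of the entries.

## 7 A Homotopy Method

The method receives $A(\omega),B(\omega),b$, the nominal matrices $\bar A,\bar BD_d$, and the exponent $p$. These data determine the homotopy (11). Call $t\in\{\pm1\}^n$ *active* if, for some $\tau\in[0,1]$, the matrix $L_{d\circ t}(\tau)$ is nonsingular and $L_{d\circ t}(\tau)^{-1}b\in O_t$.

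By Cramer's rule, this is a sign condition on $n+1$ univariate polynomials of degree at most $pn$. It can be decided with polynomially many exact arithmetic operations and comparisons [2, Chap. 10].

**Algorithm A** (A homotopy method)

*Step 0* Start a list with the sign vector of $\bar A^{-1}b$.

*Step 1* If every listed vector has been processed, stop and report failure. Otherwise choose an unprocessed $t$.

*Step 2* Compute $x=(A(\omega)+B(\omega)D_t)^{-1}b$. If $x\in O_t$, return $x$.

*Step 3* Add to the list every new active vector that differs from $t$ in one component. Mark $t$ as processed and go to Step 1.

**Theorem 6** *Let Assumptions A and B hold. For each $n$, let $b$ lie outside a certain Lebesgue null set. At every noise level, Algorithm A processes at most $7pn^2$ vectors in expectation, so its expected number of arithmetic operations is polynomial in $n$. If $\limsup\varrho_n<1$, it returns the unique solution of (2) with probability tending to one.*

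*Proof* Fix $(\Xi,H)$. The vectors $L_s(\tau)x$, where $\tau\in[0,1]$ and $x$ has two zero components, form a null set. So do the ranges of the finitely many singular matrices $L_s(\tau)$. By Fubini's theorem, for almost every $b$ the following holds almost surely: whenever $L_s(\tau)x=b$, the matrix is nonsingular and $x$ has at most one zero component. We also exclude the $b$ for which $\bar A^{-1}b$ has a zero component.

For fixed $s$, the determinant and the $n$ Cramer numerators are then nonzero polynomials, with at most $pn(n+1)$ roots in total. Between consecutive roots, $L_s(\tau)^{-1}b$ stays in the interior of one orthant. At a root it is undefined or lies in at most two orthants. It therefore meets at most $3pn(n+1)+1\le7pn^2$ orthants. By (7), this also bounds the expected number of active vectors.

Outside the event in (13), a connected set of solutions joins $(\bar A^{-1}b,0)$ to a solution at $\tau=1$. Every orthant that it meets is active. These orthants give a finite closed cover of a connected set, so they are linked through common solution points. Such a point has at most one zero component, so consecutive orthants differ in one sign. Algorithm A therefore reaches a solution of (2), which is unique with probability tending to one by Theorem 1. □

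## 8 Conclusions

In the sign-invariant model, and under Assumptions A–C, the solvability of a large SAVE changes sharply at $\varrho=1$. The threshold depends on the noise only through two variances, and on the nominal pair only through an average over its vertex matrices. Below it, a typical scenario has one solution, which is controlled by the ERM residual and, for almost every $b$, can be computed efficiently. Above it, the ERM problem remains well posed although almost no scenario has a solution.

Three cases are not settled here. The first is the critical value $\varrho=1$. The second is noise in $A$ alone, for which Theorem 1 holds but we have not proved a converse. The third is a prescribed sign pattern $d$ with $\bar B\ne0$. Theorem 3 cannot hold for every such pattern, since an SLCP with $q(\omega)\ge0$ is solvable at every noise level.
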